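# Phase Transitions Localize Worst-Case Training Errors in Diffusions but Not in Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase-aware training tries to improve a feature of a generative model by training more in the window of times where the U-Turn experiment shows that the feature is decided. We determine when this is justified, for every data distribution with bounded support. We work in continuous time with worst-case denoiser errors, and our constants do not depend on the dimension.

For the stochastic sampler, the sensitivity of a class probability to the error at a given time is exactly the square root of the slope of the U-Turn curve, up to a quadratic remainder. This gives the schedule that is optimal to first order. For classes separated by a slab, the errors after the window only need to stay below a fixed fraction of its half-width.

For the deterministic flow, the picture is reversed. A class is sensitive to errors at every time at which it is still undecided. If its transition is sharp, a uniformly vanishing error placed before the window can send almost every sample into that class. A jump of the mean squared error that is sharp in log signal-to-noise ratio also makes the flow unstable, under every time dilation.

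## 1 Introduction

Diffusion and flow-based models turn noise into data using a denoiser learned at many noise levels. The features of a sample are not decided uniformly along this process. The class of an image, for example, is typically settled within a limited window of times. It is natural to hope that only training in this window matters for the class.

Aranguri & Insulla (2024) turned this hope into a method. They analyzed a flow trained on a two-mode Gaussian mixture (GM) and found that the mode probabilities are learned once time is dilated around the transition. For general data they proposed to locate the window of a feature with the U-Turn experiment and to train more there, and they tested this with a stochastic sampler on MNIST. They also conjectured that jumps of the mean squared error (MSE) mark phase transitions, which a dilation can then resolve.

The U-Turn experiment tells us when a feature is decided. It does not obviously tell us when errors can change the feature. In this work we relate the two for arbitrary data with bounded support and arbitrary bounded denoisers. The answer depends on the sampler, and it involves a number $\ell$ computed from the U-Turn curve. Roughly, $\ell^2$ is the width of the window in log signal-to-noise ratio. Our contributions are the following.

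- For the diffusion sampler, we show that the U-Turn curve is the exact first-order sensitivity profile of the feature (Theorem 1). With the schedule it prescribes, an excess noise-prediction loss $\varepsilon^2$ causes an error of order $\varepsilon\ell$, plus a quadratic term (Corollary 1).

- We show that this localization survives when the total error grows with the dimension. For any two classes separated by a slab, it is enough to be accurate in mean square during the first phase and to satisfy a crude uniform bound afterwards. The threshold in that bound is sharp (Corollary 2).

- For the flow, we show that localization fails for every data distribution and every nontrivial open class (Theorem 2). Before the window, a uniform noise-prediction error $\varepsilon\gg\ell$ on one unit of log time can send almost all samples into the class. So **a sharper transition makes the diffusion more robust and the flow less robust.** An example shows that the flow can also lose a class after its window (Proposition 2).

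- We show that a sharp jump of the MSE always marks the transition of some feature, and that no dilation makes the flow stable there (Corollary 3). For flows and smooth features, the first-order optimal schedule is always monotone in log time (Proposition 3). Any fixed amount of sampling noise makes the sampler forget sufficiently early errors (Theorem 3).

These results describe what a bound on the training error can guarantee. We do not claim that gradient descent produces the worst-case errors. The errors we construct for flows are uniformly small, but their derivatives need not be.

## 2 Related Works

**Phase transitions and U-Turns.** Raya & Ambrogioni (2023) and Biroli et al. (2024) describe the times at which a trajectory commits to a mode. Li & Chen (2024) bound these windows for mixtures of log-concave distributions, and Sclocchi et al. (2024) measure them with forward-backward experiments. Aranguri et al. (2025) design dilations for the GM and Curie-Weiss models. The theory in these works concerns exact denoisers. We ask what the windows imply for inexact ones.

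**Training schedules.** Kingma & Gao (2023) interpret monotone weightings as likelihood bounds. Raya et al. (2026) and Ambrogioni et al. (2026) allocate training times according to global criteria, namely the entropy rate and the asymptotic likelihood-weighted error. Dennehy et al. (2026) study how sensitive the denoising loss is to mixture weights. We bound the error of a given feature under arbitrary denoiser errors, including errors that do not correspond to any distribution.

**Propagation of errors.** The standard guarantee for diffusions bounds total variation by the square root of the total excess loss (Chen et al., 2023). It treats all times alike, and it is vacuous once that loss is large. Perturbations have also been studied through the backward Kolmogorov equation (Mimikos-Stamatopoulos et al., 2024) and through linear response (Chandramoorthy & de Clercq, 2025). Our first-order term is of this familiar kind. We identify its norm with the U-Turn curve and control the remainder without smoothness assumptions.

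**Stochastic and deterministic samplers.** The closest comparison is that of Cao et al. (2023). They compare the flow with a large-noise limit, to leading order in the perturbation, and find that noise damps early errors. Xu et al. (2023) use a similar contraction. Li et al. (2024) give an example where a small score error does not control a flow in total variation. Our separation is non-perturbative, holds for every bounded data distribution, and concerns the probability of a prescribed class. We use the known fact that the flow from data to noise is a contraction in suitable coordinates, as in the study of heat-flow transport maps (Kim & Milman, 2012; Mikulincer & Shenfeld, 2023).

## 3 Background

**Data and generative models.** Let $X\sim\nu$ in $\mathbb R^d$ with $|X|\le R$. We use the signal-to-noise ratio as time. With $B$ an independent Brownian motion, set

$$Y_t=tX+B_t,\qquad m_t(y)=\mathbb E[X\mid Y_t=y],\qquad \mathrm{mse}(t)=\mathbb E|X-m_t(Y_t)|^2 .$$

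For Gaussian $\xi$, the interpolant $(1-\theta)\xi+\theta X$ has the law of a multiple of $Y_t$ at $t=\theta^2/(1-\theta)^2$. Generation stops at a finite time $T$, where $Y_T/T\sim\nu*\mathcal N(0,\mathrm{Id}/T)$. The GM of Aranguri & Insulla is the case of two atoms $\pm\mu$ with $|\mu|^2=d$ and $T=1/\sigma^2$.

Let $\rho_t$ be the density of $Y_t$. We use the standard identities (see Montanari, 2023)

$$\nabla\log\rho_t(y)=m_t(y)-y/t,\qquad \nabla m_t(y)=\mathrm{Cov}(X\mid Y_t=y),\qquad dY_t=m_t(Y_t)\,dt+d\tilde B_t, \tag{1}$$

where $\tilde B$ is a Brownian motion in the filtration $(\mathcal F_t)$ of $Y$.

Given a learned denoiser $\hat m$ and a noise level $\beta\in[0,1]$, the sampler is

$$d\hat Y_t=\tfrac12\big[(1+\beta)\hat m_t(\hat Y_t)+(1-\beta)\hat Y_t/t\big]dt+\sqrt\beta\,dB_t. \tag{2}$$

If $\hat m=m$, it preserves the marginals $\rho_t$. The **diffusion** is the case $\beta=1$, started from $\hat Y_0=0$. The **flow** is the case $\beta=0$. In the variables $s=\sqrt t$ and $z=y/s$, the flow reads

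$$\frac{d\hat z_s}{ds}=\hat m_{s^2}(s\hat z_s),\qquad \hat z_0\sim\mathcal N(0,\mathrm{Id}). \tag{3}$$

Learned denoisers are assumed bounded and measurable. For the flow they are also assumed locally Lipschitz in $y$, uniformly in $t$.

**Loss function.** Write $e_t=\hat m_t-m_t$ and $\varepsilon(t)^2=\mathbb E|e_t(Y_t)|^2$. This is the excess of the denoising loss over $\mathrm{mse}(t)$. The error in the predicted noise has size $\sqrt t\,|e_t|$.

A training schedule is a probability density $w$ on $[0,T]$, and the excess training loss is

$$\mathcal L_w=\int_0^T w(t)\,c(t)\,\varepsilon(t)^2\,dt .$$

The positive continuous function $c$ is fixed by the parameterization. It is $c=1$ for data prediction and $c(t)=\max(t,t_{\min})$ for noise prediction. In continuous time, a dilation changes $w$ and leaves the samplers unchanged.

**Features and the U-Turn curve.** A feature is a measurable function $\varphi:\mathbb R^d\to[0,1]$, such as the output of a classifier. We call $\varphi=1_A$ a class. We compare

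$$p=\mathbb E\varphi(Y_T)\qquad\text{with}\qquad \hat p=\mathbb E\varphi(\hat Y_T).$$

Define

$$h_t(y)=\mathbb E[\varphi(Y_T)\mid Y_t=y],\qquad U(t)=\mathrm{Var}\,h_t(Y_t),\qquad V=U(T).$$

The U-Turn experiment noises a sample back to time $t$ and regenerates it with the exact diffusion. For a class, it changes the label with probability $2(V-U(t))$. We therefore call $U$ the U-Turn curve. By Itô's formula,

$$h_t(Y_t)=p+\int_0^t\nabla h_{t'}(Y_{t'})\cdot d\tilde B_{t'},\qquad U'(t)=\mathbb E|\nabla h_t(Y_t)|^2 . \tag{4}$$

**Sharpness of a transition.** Set

$$\ell(t)=\int_t^T\sqrt{U'(t')/t'}\;dt' .$$

Suppose $U$ rises from $\eta$ to $V-\eta$ on a window of length $\delta$ in $\log t$. Cauchy-Schwarz gives $\ell(t)\le\sqrt{V\delta}+\sqrt{2\eta\log(T/t)}$. We say that a sequence of features has a *sharp transition after $t_b$* if $U(t_b)\to0$ and $\ell(t_b)\to0$.

## 4 Learning a Feature with a Diffusion

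In this section $\beta=1$. The first result covers small errors, early errors and large late errors. All proofs for this section are in Appendix B.

**Theorem 1 (Errors act through the U-Turn curve).** *The following hold for every $\nu$ with bounded support, every feature and every bounded denoiser.*

*(a) We have*

$$\Big|\hat p-p-\int_0^T\mathbb E\langle\nabla h_t,e_t\rangle(Y_t)\,dt\Big|\le\frac12\int_0^T\varepsilon(t)^2dt .$$

*The linear term is at most $\int_0^T\sqrt{U'(t)}\,\varepsilon(t)\,dt$ in absolute value.*

*(b) If $e$ vanishes after $t_b$ and $\int_0^{t_b}|e_t(Y_t)|^2dt\le K$ almost surely, then*

$$|\hat p-p|\le\sqrt{U(t_b)\,(e^K-1)} .$$

*(c) Fix times $\tau=t_0<\dots<t_N=T$ and budgets $k_1,\dots,k_N\in[0,1]$. Put*

$$K_j=k_1+\dots+k_j,\qquad u_j=U(t_j)-U(t_{j-1}),\qquad \pi_j=\mathbb P\Big(\int_{t_{j-1}}^{t_j}|e_t(Y_t)|^2dt>k_j\Big),$$

$$\Gamma=\sum_{j=1}^N\ \inf_{q\ge2}\ \big(\sqrt{2k_j}\,u_j^{1/q}+\pi_j^{1/q}\big)\exp\Big(\frac{K_j}{2(q-1)}\Big).$$

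*Then*

$$|\hat p-p|\le\int_0^\tau\sqrt{U'(t)}\,\varepsilon(t)\,dt+\frac32\int_0^\tau\varepsilon(t)^2dt+2\Gamma .$$

Every quantity on the right is computed on noised data. Part (c) lets the accumulated error $K_j$ grow almost as fast as $2\log(1/u_j)$, provided the budgets are exceeded with comparably small probability. The more firmly the feature is decided, the larger the errors may be.

### 4.1 The optimal schedule

**Corollary 1 (Worst-case error of a schedule).** *Suppose $cw\ge\lambda>0$ on $[0,T]$, and let $\mathcal S(w)=\int_0^T U'/(cw)\,dt$. Then*

$$\Big|\sup_{\mathcal L_w\le\varepsilon^2}|\hat p-p|-\varepsilon\sqrt{\mathcal S(w)}\Big|\le\frac{\varepsilon^2}{2\lambda}.$$

*If $V>0$, then $\mathcal S$ is minimized by $w_*\propto\sqrt{U'/c}$, and its minimum is $\big(\int_0^T\sqrt{U'/c}\,dt\big)^2$.*

Consider noise prediction, and let $\Lambda=1+\log(T/t_{\min})$. The log-uniform schedule $w_0=1/(\Lambda c)$ has first-order error $\varepsilon\sqrt{\Lambda V}$. The mixture $w=(w_*+w_0)/2$ guarantees

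$$|\hat p-p|\le\sqrt2\,\varepsilon\,\ell(0)+\Lambda\varepsilon^2 . \tag{5}$$

This resembles the recipe that Aranguri & Insulla used on MNIST, where half of the training times are placed in the window. The other half controls the quadratic term.

The next statement limits what any other sampler could gain.

**Proposition 1.** *Let $f(X)\in\{0,1\}$ be a label and $\varphi(y)=\mathbb E[f(X)\mid Y_T=y]$. Put*

$$b=\min\Big\{\tfrac12,\ \varepsilon\big(2\sup_t c(t)U'(t)\big)^{-1/2}\Big\}.$$

*The denoiser $m$ of $\nu$ has excess loss at most $\varepsilon^2$, under every schedule, for both distributions $\nu^\pm=(1\pm b(f-p))\nu$. Hence any sampler that sees only the denoiser misses the label probability by at least $b\,p(1-p)$ for one of them.*

Suppose $p$ is fixed and $U$ rises at a comparable rate throughout a single window of logarithmic width $\delta\le1$, located after $t_{\min}$. Then this lower bound and the first term of (5) are both of order $\varepsilon\sqrt\delta$ for small $\varepsilon$.

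### 4.2 Errors that grow with the dimension

In the regime of Aranguri & Insulla, the denoiser is only accurate per coordinate. The total error $\int\varepsilon(t)^2dt$ is then of order $d$, and bounds based on it say nothing. Theorem 1(c) still applies.

**Corollary 2 (Separated classes).** *Suppose $\nu$ gives no mass to a slab $\{|\langle v,x\rangle-b|<\Delta/2\}$ with $|v|=1$, and let $A=\{y:\langle v,y\rangle>bT\}$. Suppose $|e_t|\le a\Delta/2$ for all $t\ge\tau$, where $a<1$ and $0<\tau<T$. Put*

$$x=\Delta^2\tau,\qquad \bar\varepsilon^2=\frac1{\Delta^2\tau}\int_0^\tau\varepsilon(t)^2dt .$$

*Then*

$$|\hat p-p|\le\tfrac12\bar\varepsilon\sqrt x+\tfrac32\bar\varepsilon^2x+C_a\,e^{-(1-a^2)x/16},$$

*where $C_a$ depends only on $a$. The threshold $a=1$ is sharp. For two atoms and any $a>1$, such an error confined to $t\ge\tau$ can give $\hat p\to1$ as $T\to\infty$.*

When $\Delta\asymp\sqrt d$ and $x$ is a large constant, $[0,\tau]$ is the first phase of the dilation of Aranguri & Insulla. The quantity $\bar\varepsilon^2$ is then comparable to the average per-coordinate loss on that phase. So their schedule controls the class probability uniformly in $d$, whatever the distribution within each class, provided we sample with the diffusion and the crude late bound holds.

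## 5 Generation with a Flow

We now take $\beta=0$. The proofs are in Appendices C and D.

### 5.1 Before the window

Fix $0<t_a<t_b<T$. Call a denoiser *$\varepsilon$-admissible* if it is exact outside $[t_a,t_b]$ and satisfies $\sqrt t\,|e_t(y)|\le\varepsilon$ for all $t$ and $y$. If $t_a\ge t_{\min}$, its excess noise-prediction loss is at most $\varepsilon^2$ under every schedule.

**Theorem 2 (Flows are sensitive wherever the class is undecided).** *Let $\nu$ have bounded support, and let $A$ be an open class with $0<p<1$. Put*

$$r=\tfrac\varepsilon2\log(t_b/t_a),\qquad \ell=\ell(t_b),\qquad D=V-U(t_b).$$

*Let $p^*$ be the supremum of $\hat p$ over flows with an $\varepsilon$-admissible denoiser. Then*

$$p^*-p\ \ge\ \frac D4\min\Big\{1,\frac{r^2D}{\ell^2}\Big\}\ \ge\ \frac D4\min\Big\{1,\frac{r^2}{\log(T/t_b)}\Big\}, \tag{6}$$

$$1-p^*\ \le\ \frac1{2p}\Big(\sqrt{U(t_b)}+\frac\ell r\Big). \tag{7}$$

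For the same denoisers, Theorem 1(b) bounds the error of the diffusion by

$$\sqrt{U(t_b)\big((t_b/t_a)^{\varepsilon^2}-1\big)} .$$

The diffusion is thus affected only through the part $U(t_b)$ of the class that has already been decided. The flow is affected through the part $D$ that has not. Before the window, $U(t_b)$ is close to zero and $D$ is close to its maximum.

If the transition is sharp and $p$ stays bounded below, take $t_a=t_b/2$ and $\varepsilon=\sqrt\ell$. The error tends to zero uniformly and occurs where the U-Turn curve is flat. Even so, (7) gives $p^*\to1$.

**Example.** Let $X$ be uniform on $\{\pm1\}^d$, with $T=4\log d$ and $A=\{\prod_iy_i>0\}$. Fix $\eta\in(0,1)$.

- At any given time $t\ge(2+\eta)\log d$, all signs of $X$ are read correctly except with probability at most $de^{-t/2}\to0$. Hence $V-U(t)\to0$.
- At $t_b=(2-\eta)\log d$, each coordinate has MSE $\mathrm{mse}_1\ge\mathbb P(\mathcal N(0,1)>\sqrt{t_b})=d^{-1+\eta/2+o(1)}$. Hence $U(t_b)=\frac14(1-\mathrm{mse}_1)^d+o(1)\to0$.

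Letting $\eta\to0$ slowly gives a sharp transition.

Theorem 2 also bears on the conjecture about jumps of the MSE. We stop the sampler at the end of the jump and look at the denoised sample.

**Corollary 3 (Jumps of the MSE).** *Suppose $\mathrm{mse}(t_b)-\mathrm{mse}(T)\ge JR^2>0$, and let $\delta=\log(T/t_b)$. There is an open half-space $H$ such that the class $A=\{y:m_T(y)\in H\}$ satisfies*

$$V-U(t_b)\ge\frac J{4\pi},\qquad p^*-p\ge\frac J{16\pi}\min\Big\{1,\frac{r^2}\delta\Big\}.$$

A jump of the MSE therefore does mark the transition of a feature. However, as $\delta\to0$, a uniform error of order $\sqrt\delta$ moves this feature by a constant under the flow, whatever the schedule. In this sense no dilation resolves a sharp jump. In the GM, the drop of the MSE has a width of order one in $\log t$, which is consistent with the success of dilation there.

### 5.2 After the window

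Corollary 2 also has no analogue for flows.

**Proposition 2.** *Fix $p_0\in(0,1)$, $\varepsilon\in(0,1/8]$ and $\kappa>0$, and let $T=1$. For all large $d$ there are a distribution and a denoiser with the following properties.*

- *The data satisfy $|X|\le\sqrt d$. They form two classes of weights $p_0$ and $1-p_0$, separated by a slab of width $\sqrt d/2$.*
- *The denoiser is exact for $t\le\kappa^2/d$, and $|e_t|\le\varepsilon\sqrt d$ everywhere.*
- *The flow generates the first class with probability at least $1-\varepsilon$.*

With the same denoiser, Corollary 2 bounds the error of the diffusion by $Ce^{-\kappa^2/100}$. In the example, a small error keeps the flow from choosing a point inside the second class. That class gradually loses its posterior weight, and the first class takes over.

### 5.3 Where to train a flow

Let $\Phi_{s,s'}$ be the flow map of (3) with the exact denoiser. Write $Z_s=Y_{s^2}/s$ and $S=\sqrt T$. For a feature $\varphi\in C^1$ with bounded gradient, put

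$$G_s(z)=\varphi(S\Phi_{s,S}(z)),\qquad \Psi(s^2)=\big(\mathbb E|\nabla G_s(Z_s)|^2\big)^{1/2}.$$

**Proposition 3.** *For smooth compactly supported $e$, the flow with denoiser $m+\alpha e$ satisfies*

$$\frac{d\hat p}{d\alpha}\Big|_{\alpha=0}=\frac12\int\mathbb E\big\langle\nabla G_{\sqrt t}(Z_{\sqrt t}),\sqrt t\,e_t(Y_t)\big\rangle\,d\log t .$$

*The function $\Psi$ is nonincreasing. For nonconstant $\varphi$ and noise prediction on $[t_{\min},T]$, the worst-case first-order error is minimized by the schedule whose density in $\log t$ is proportional to $\Psi$.*

The optimal schedule for a flow is therefore never a bump around a window. Each earlier unit of log time receives at least as much training as each later one.

### 5.4 Adding noise

Among the samplers (2), only the flow fails to forget early errors.

**Theorem 3 (Any noise restores forgetting).** *Let $\beta\in(0,1]$ and $0<t_b<t_c<T$. Start (2) at time $t_b$ from any law $q$, and run it with the exact denoiser. For every feature,*

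$$|\hat p-p|^2\le\chi^2(q\,\|\,\rho_{t_b})\ \max\Big\{4U(t_c),\ \frac9{\beta^2\log(t_c/t_b)}\Big\}.$$

If $q$ is produced from $\rho_{t_a}$ by an $\varepsilon$-admissible denoiser, Girsanov's theorem gives $\chi^2\le(t_b/t_a)^{\varepsilon^2/\beta}-1$. For fixed $\beta$, $\varepsilon$ and $t_b/t_a$, such errors are forgotten when they occur long enough before the window.

## A Preliminary Lemmas

Since $X$ is bounded, $m$ is smooth with bounded derivatives and $\rho_t$ has Gaussian tails. The function $h_t$ is smooth, with bounded spatial derivatives on compact subintervals of $[0,T)$. These facts justify the integrations by parts below.

Let $v_t=\frac12(m_t+y/t)=m_t-\frac12\nabla\log\rho_t$. Then $\partial_t\rho+\mathrm{div}(\rho v)=0$. With the exact denoiser, the backward equation of (2) is

$$\partial_tF+v\cdot\nabla F+\frac\beta{2\rho}\,\mathrm{div}(\rho\nabla F)=0. \tag{8}$$

**Lemma 1.** *Let $H_t(y)=\mathbb E[\xi\mid Y_t=y]$, where $\xi$ is a bounded function of $X$ or of $Y_T$. Let $F$ solve (8) on a compact subinterval of $(0,T)$, with $F$, $\nabla F$ and $\nabla^2F$ bounded. Then*

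$$\frac d{dt}\int F_tH_t\,\rho_t=\frac{1+\beta}2\int\langle\nabla F_t,\nabla H_t\rangle\,\rho_t .$$

*Proof.* Since $H_t(Y_t)$ is a martingale, $H$ solves (8) with $\beta=1$. By the continuity equation, the derivative equals

$$\int\rho\,(\partial_t+v\cdot\nabla)(FH)=-\frac\beta2\int H\,\mathrm{div}(\rho\nabla F)-\frac12\int F\,\mathrm{div}(\rho\nabla H).$$

Integrate both terms by parts. ∎

**Lemma 2.** *For $0<s\le s'$, the map $\Phi=\Phi_{s,s'}$ is a diffeomorphism that carries the law of $Z_s$ to that of $Z_{s'}$, and $\|(D\Phi)^{-1}\|\le1$. Consequently, for $F\in C^1$,*

$$\mathbb E|\nabla(F\circ\Phi^{-1})(Z_{s'})|^2\le\mathbb E|\nabla F(Z_s)|^2 .$$

*Proof.* The exact velocity in (3) is smooth with bounded derivatives, and the claim about laws is the continuity equation. By (1), the Jacobian of the velocity is $s$ times a covariance matrix, so it is positive semidefinite. Hence $|D\Phi_{s,s'}\xi|$ is nondecreasing in $s'$ for each vector $\xi$. The last claim follows from the chain rule. ∎

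The next lemma says that a displacement at time $s_b$ can be produced by earlier errors at no extra cost.

**Lemma 3.** *Let $g$ be a Lipschitz vector field with $|g|\le1$, and let $M\ge0$ be continuous on $[s_a,s_b]\subset(0,S]$. There is an error supported on this interval, with $|e_{s^2}|\le M(s)$, such that $\hat z_{s_b}$ is the exact state at $s_b$ moved along $g$ for a time $\int_{s_a}^{s_b}M(s)\,ds$.*

*Proof.* Define

$$e_{s^2}(sz)=M(s)\,\big(D\Phi_{s,s_b}(z)\big)^{-1}g\big(\Phi_{s,s_b}(z)\big).$$

This field is locally Lipschitz, and Lemma 2 gives the bound. Put $\zeta_s=\Phi_{s,s_b}(\hat z_s)$. Since $\Phi_{s,s_b}$ is constant along exact trajectories, $d\zeta_s/ds=M(s)g(\zeta_s)$. Finally, $\zeta_{s_a}$ is the exact state at $s_b$, and $\zeta_{s_b}=\hat z_{s_b}$. ∎

## B Proofs for the Diffusion

### B.1 Proof of Theorem 1

We write $h_t$ and $e_t$ for their values at $Y_t$. By Girsanov's theorem, the law of the sampler on $\mathcal F_t$ has density

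$$L_t=\exp\Big(\int_0^te\cdot d\tilde B-\frac12\int_0^t|e|^2\Big)$$

with respect to the law of $Y$. If $\int_0^t|e|^2\le K$ almost surely, comparison with the exponential martingale of $\alpha e$ gives

$$\mathbb EL_t^\alpha\le e^{\alpha(\alpha-1)K/2}\qquad(\alpha\ge1). \tag{9}$$

The same bound holds conditionally on a subinterval, and for any bounded adapted integrand.

**Part (a).** Fix $\tau\le T$ and put $\mathcal K=\frac12\int_0^\tau\varepsilon^2=-\mathbb E\log L_\tau$. The variable $W=L_\tau-1-\log L_\tau$ is nonnegative and has mean $\mathcal K$. By (4) and the Itô isometry,

$$\mathbb E[L_\tau h_\tau]-p=\mathbb E[h_\tau\log L_\tau]+\mathbb E[h_\tau W]=\int_0^\tau\mathbb E\langle\nabla h_t,e_t\rangle dt-\frac12\mathbb E\Big[h_\tau\int_0^\tau|e|^2\Big]+\mathbb E[h_\tau W].$$

Since $0\le h_\tau\le1$, the second term lies in $[-\mathcal K,0]$ and the third in $[0,\mathcal K]$. Therefore

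$$\Big|\mathbb E[L_\tau h_\tau]-p-\int_0^\tau\mathbb E\langle\nabla h_t,e_t\rangle dt\Big|\le\mathcal K. \tag{10}$$

Take $\tau=T$. The bound on the linear term follows from Cauchy-Schwarz and (4).

**Part (b).** Here $\hat p-p=\mathrm{Cov}(L_{t_b},h_{t_b})$. Apply Cauchy-Schwarz and (9) with $\alpha=2$.

**Part (c).** Let $\hat h=\mathbb E[(L_T/L_\tau)\varphi(Y_T)\mid\mathcal F_\tau]$. Then $\hat h\in[0,1]$ and $\hat p=\mathbb E[L_\tau\hat h]$. We first show that $\mathbb E|\hat h-h_\tau|\le\Gamma$.

Let $E_j$ be the event that defines $\pi_j$. Let $L'$ be the exponential martingale of the error switched on at $\tau$ and switched off the first time a budget is exceeded. Write $\mathbb P'$ and $\mathbb E'$ for the corresponding law, which agrees with $\mathbb P$ on $\mathcal F_\tau$. Outside $\bigcup_jE_j$ we have $L'_T=L_T/L_\tau$. Hence

$$\big|\hat h-\mathbb E'[\varphi(Y_T)\mid\mathcal F_\tau]\big|\le\sum_j\mathbb P'(E_j\mid\mathcal F_\tau).$$

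Let $\mathsf v_j=\mathrm{Var}(h_{t_j}\mid\mathcal F_{t_{j-1}})$, so that $\mathsf v_j\le1$ and $\mathbb E\mathsf v_j=u_j$. Conditional Cauchy-Schwarz and (9) give

$$\big|\mathbb E'[h_{t_j}-h_{t_{j-1}}\mid\mathcal F_{t_{j-1}}]\big|\le\sqrt{(e^{k_j}-1)\mathsf v_j}\le\sqrt{2k_j\mathsf v_j}.$$

Summing the increments of $h$, we obtain

$$\mathbb E|\hat h-h_\tau|\le\sum_j\big(\sqrt{2k_j}\,\mathbb E'\sqrt{\mathsf v_j}+\mathbb P'(E_j)\big).$$

Apply Hölder's inequality and (9) with $\alpha=q/(q-1)$. Every nonnegative $\mathcal F_{t_j}$-measurable $\xi$ then satisfies

$$\mathbb E'\xi\le(\mathbb E\xi^q)^{1/q}\,e^{K_j/(2(q-1))}.$$

For $q\ge2$ we have $\mathbb E\mathsf v_j^{q/2}\le u_j$. This proves $\mathbb E|\hat h-h_\tau|\le\Gamma$.

Next, $L_\tau\le2+2(\sqrt{L_\tau}-1)^2$ and $\mathbb E(\sqrt{L_\tau}-1)^2=2\,\mathbb E(1-\sqrt{L_\tau})\le\mathcal K$. It follows that

$$|\hat p-\mathbb E[L_\tau h_\tau]|\le\mathbb E\big[L_\tau|\hat h-h_\tau|\big]\le2\Gamma+2\mathcal K .$$

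Combining this with (10) finishes the proof. ∎

### B.2 Proof of Corollary 1

If $\mathcal L_w\le\varepsilon^2$, then $\int\varepsilon(t)^2dt\le\varepsilon^2/\lambda$. By Cauchy-Schwarz, the linear term of Theorem 1(a) is at most $\varepsilon\sqrt{\mathcal S(w)}$. This gives the upper bound.

For the lower bound we may assume $\mathcal S(w)>0$. The bounded errors

$$e^{(n)}_t=\frac{\varepsilon}{\sqrt{\mathcal S(w)}}\,\frac{\nabla h_t}{c(t)w(t)}\,1\{|\nabla h_t|\le n\}$$

have loss at most $\varepsilon^2$, and their linear terms converge to $\varepsilon\sqrt{\mathcal S(w)}$.

Finally, $\big(\int\sqrt{U'/c}\big)^2\le\mathcal S(w)\int w$, with equality for $w=w_*$. ∎

### B.3 Proof of Proposition 1

Here $h_t=\mathbb E[f(X)\mid Y_t]$, so the noised density of $\nu^\pm$ is $(1\pm b(h_t-p))\rho_t$. By (1), its denoiser is $m_t+\nabla\log(1\pm b(h_t-p))$. The excess loss of $m$ at time $t$ is therefore

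$$b^2\,\mathbb E\frac{|\nabla h_t|^2}{1\pm b(h_t-p)}\le2b^2U'(t)\le\frac{\varepsilon^2}{c(t)} .$$

The two label probabilities are $p\pm b\,p(1-p)$, while the sampler has the same output law in both cases. ∎

### B.4 Proof of Corollary 2

The test $1\{\langle v,Y_t\rangle>bt\}$ misreads the side of the slab with probability at most $\frac12e^{-\Delta^2t/8}$. Using it to predict $\varphi(Y_T)$ gives $V-U(t)\le e^{-\Delta^2t/8}$.

Cut $[\tau,T]$ into intervals of length $4/\Delta^2$, the last possibly shorter, and take $k_j=a^2$. Then $\pi_j=0$, $K_j=ja^2$ and $u_j\le e^{-x/8-(j-1)/2}$. The choice $q=2/(1-a^2)$ yields

$$\Gamma\le\sqrt2\,e^{1/4}\,e^{-(1-a^2)x/16}\sum_{j\ge1}\exp\Big(-\frac{(1-a^2)^2}{4(1+a^2)}\,j\Big).$$

Also $\int_0^\tau\varepsilon^2=\bar\varepsilon^2x$ and $U(\tau)\le1/4$. Theorem 1(c) and Cauchy-Schwarz give the bound.

For sharpness, take atoms $\pm\mu$, so that $\Delta=2|\mu|$, and let $e_t=a\mu$ for $t\ge\tau$. After $\tau$, the drift in the direction of $\mu$ is at least $(a-1)|\mu|>0$ everywhere. Hence $\hat p\to1$. ∎

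## C Proofs for the Flow

### C.1 Proof of Theorem 2

Let $s_a=\sqrt{t_a}$, $s_b=\sqrt{t_b}$, $Z=Z_{s_b}$, $h=h_{t_b}(Y_{t_b})$ and $\Phi=\Phi_{s_b,S}$. Define the basin of the class by

$$\mathcal B=\{z:S\Phi(z)\in A\}.$$

It is open, and $\mathbb P(Z\in\mathcal B)=p$. Put

$$\Omega=\{z:\mathrm{dist}(z,\mathcal B)\ge r\},\qquad p_r=\mathbb P(Z\notin\Omega).$$

We show that states outside $\Omega$ can be steered into the basin, and then that $\Omega$ is small.

**Step 1: $p^*\ge p_r$.** Let $\mathcal C\subset\mathcal B$ be finite, with at least two points. Let $d_1(z)\le d_2(z)$ be the two smallest distances from $z$ to points of $\mathcal C$, and let $n(z)$ be a nearest point. For $\eta>0$ define

$$g(z)=\min\Big\{1,\frac{d_1}\eta,\frac{d_2-d_1}\eta\Big\}\,\frac{n(z)-z}{d_1},$$

with $g=0$ on $\mathcal C$. This field is Lipschitz on each Voronoi cell and vanishes on the cell boundaries. So it is Lipschitz, and $|g|\le1$.

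Its trajectories move straight towards $n(z)$. By the triangle inequality, $d_2-d_1$ does not decrease along them. A point with $d_1<r$ and $d_2-d_1\ge\eta$ therefore moves at unit speed until $d_1\le\eta$, and it is within $\eta$ of $\mathcal C$ at time $r$. For small $\eta$, it is then in $\mathcal B$.

Apply Lemma 3 with $M(s)=\varepsilon/s$, whose integral is $r$. It gives an $\varepsilon$-admissible denoiser with

$$\hat p\ge\mathbb P\big(d_1(Z)<r,\ d_2(Z)-d_1(Z)\ge\eta\big).$$

Let $\eta\to0$, noting that ties have probability zero. Then let $\mathcal C$ increase to a dense subset of $\mathcal B$. The right side tends to $p_r$.

**Step 2: a transport inequality.** We claim that every bounded Lipschitz $F$ satisfies

$$\Big|\mathbb E\big[F(\Phi^{-1}(Z_S))\,\varphi(Y_T)\big]-\mathbb E[F(Z)h]\Big|\le\frac\ell2\big(\mathbb E|\nabla F(Z)|^2\big)^{1/2}. \tag{11}$$

First let $F\in C_c^\infty$, and put $F_t(y)=F\big(\Phi_{s_b,\sqrt t}^{-1}(y/\sqrt t)\big)$. This function is constant along exact trajectories, so it solves (8) with $\beta=0$. By Lemma 2,

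$$\mathbb E|\nabla F_t(Y_t)|^2\le\frac1t\,\mathbb E|\nabla F(Z)|^2 .$$

Lemma 1, Cauchy-Schwarz and (4) then give

$$\Big|\frac d{dt}\mathbb E[F_t(Y_t)h_t(Y_t)]\Big|\le\frac12\sqrt{U'(t)/t}\ \big(\mathbb E|\nabla F(Z)|^2\big)^{1/2}.$$

The expectation on the left equals $\mathbb E[F_t(Y_t)\varphi(Y_T)]$, which is continuous up to $t=T$. Integrating from $t_b$ to $T$ proves (11) for such $F$.

For bounded Lipschitz $F$, mollify and cut off. The functions and their gradients converge boundedly almost everywhere, and $Z$ has a density, so (11) passes to the limit.

**Step 3: conclusion.** Take $F=\min\{1,\mathrm{dist}(\cdot,\mathcal B)/r\}$. If $\varphi(Y_T)=1$, then $\Phi^{-1}(Z_S)\in\mathcal B$, so the first expectation in (11) vanishes. Moreover $|\nabla F|\le1/r$, and $\nabla F=0$ almost everywhere on $\mathcal B\cup\Omega$. Since $F\ge1_\Omega$,

$$\mathbb E[h\,1_\Omega(Z)]\le\frac\ell{2r}\sqrt{p_r-p}. \tag{12}$$

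We bound the left side from below in two ways. First,

$$\mathbb E[h1_\Omega]=p(1-p_r)+\mathrm{Cov}(h,1_\Omega)\ge p(1-p_r)-\tfrac12\sqrt{U(t_b)} .$$

Together with (12) and Step 1, this gives (7).

Second, using $h\le1$ and $\mathrm{Var}\,1_{\mathcal B}(Z)=p(1-p)=V$,

$$\mathbb E[h1_\Omega]+(p_r-p)\ge\mathbb E[h1_{\mathcal B^c}]=V-\mathrm{Cov}(h,1_{\mathcal B})\ge V-\sqrt{VU(t_b)}\ge\frac D2 .$$

By (12), at least one of $p_r-p$ and $\frac\ell{2r}\sqrt{p_r-p}$ is at least $D/4$. This gives the first inequality in (6). The second follows from $\ell^2\le D\log(T/t_b)$, which is Cauchy-Schwarz. ∎

### C.2 Proof of Corollary 3

Let $M$ and $M'$ be the values of $m_T(Y_T)$ along two continuations that are independent given $Y_{t_b}$. Since $m_t(Y_t)$ is a martingale,

$$\mathbb E|M-M'|^2=2\big(\mathrm{mse}(t_b)-\mathrm{mse}(T)\big)\ge2JR^2 .$$

Let $H=\{x:\langle\xi,(x,R)\rangle>0\}$, with $\xi$ a standard Gaussian in $\mathbb R^{d+1}$. This half-space separates $M$ from $M'$ with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $(M,R)$ and $(M',R)$.

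These two vectors have norm at most $\sqrt2R$ and span a parallelogram of area at least $R|M-M'|$. Hence

$$\vartheta\ge\sin\vartheta\ge\frac{|M-M'|}{2R}\ge\frac{|M-M'|^2}{4R^2}.$$

Some fixed $H$ therefore separates $M$ from $M'$ with probability at least $J/(2\pi)$. For the open class $A=m_T^{-1}(H)$, that probability equals $2(V-U(t_b))$. Now apply (6). ∎

### C.3 Proof of Proposition 2

We divide the data and the errors by $\sqrt d$ and multiply $s$ by $\sqrt d$. This leaves (3) unchanged. The flow now ends at $S=\sqrt d$. The error must be at most $\varepsilon$ and must vanish for $s\le\kappa$.

Let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis, with $n=d-1$, and take

$$\nu=p_0\,\delta_{\mathbf e_0/2}+\frac{1-p_0}n\sum_{i=1}^n\delta_{\mathbf e_i}.$$

The output is in the first class when its coordinate $z^0$ exceeds $S/4$. Fix an integer $k\ge4/\varepsilon^2$, and define $b$ by $n\,\mathbb P(\mathcal N(0,1)>b)=2k$. Then $b\to\infty$ and $b=O(\sqrt{\log d})$. Put $s_1=\kappa+1/\varepsilon$ and

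$$\zeta(z)=\sum_{i\ge1}(z^i-b)_+\,\mathbf e_i .$$

Consider the following conditions on the exact state $Z_{s_1}$.

1. At least $k$ of the coordinates $z^1,\dots,z^n$ exceed $b$. By Chebyshev's inequality, this fails with probability at most $2/k$.
2. We have $|\zeta|\le1$. This fails with probability $o(1)$, because $\mathbb E|\zeta|^2\le4k/b^2+o(1)$.
3. We have $z^0\ge-b$. This fails with probability $o(1)$.

For large $d$, all three hold with probability at least $1-\varepsilon$. We work on this event.

**Creating a tie.** Apply Lemma 3 on $[\kappa,s_1]$ with $M=\varepsilon$ and $g=-\zeta/\max\{|\zeta|,1/S\}$. This field shrinks $\zeta$ radially and is followed for time one. At $s_1$, at least $k$ of the coordinates $z^1,\dots,z^n$ therefore lie in $[b,b+1/S]$, and none of them is larger.

**Holding the tie.** Let $m^\perp$ be the part of $m$ orthogonal to $\mathbf e_0$. For $s>s_1$, let $e$ be minus the projection of $m^\perp$ onto the ball of radius $\varepsilon$.

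Suppose $z^1,\dots,z^n$ keep their values from time $s_1$. For $s\le S$, each atom $\mathbf e_i$ with $i\ge1$ then has posterior weight at most $\exp(s/S)/k\le3/k$. Thus $|m^\perp|\le\sqrt{3/k}\le\varepsilon$, and the error cancels $m^\perp$ exactly. By uniqueness for the ODE, these coordinates do stay fixed.

**Losing the class.** The remaining coordinate satisfies $dz^0/ds=P/2\ge0$, where $P$ is the posterior weight of $\mathbf e_0/2$. In particular, $z^0\ge-b$ throughout. Therefore

$$\log\frac P{1-P}=\log\frac{p_0}{1-p_0}+\frac{sz^0}2+\frac{3s^2}8-\log\Big(\frac1n\sum_{i\ge1}e^{sz^i}\Big)\ge\log\frac{p_0}{1-p_0}+\frac{3s^2}8-s\Big(\frac{3b}2+1\Big).$$

For large $d$ and $s\ge8b$, this gives $P\ge3/4$. At time $S$ we get

$$z^0\ge-b+\tfrac38(S-8b)>S/4 .$$

So the output is in the first class. ∎

### C.4 Proof of Proposition 3

By variation of constants, the derivative of $\hat z_S$ at $\alpha=0$ is $\int D\Phi_{s,S}(z_s)\,e_{s^2}(sz_s)\,ds$, where $z_s$ is the exact trajectory. The chain rule and $ds=\frac12\sqrt t\,d\log t$ give the formula.

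Since $G_{s'}=G_s\circ\Phi_{s,s'}^{-1}$, Lemma 2 shows that $\Psi$ is nonincreasing.

Let $\omega$ be the density of a schedule in $\log t$. By Cauchy-Schwarz and the density of smooth fields in $L^2$, the supremum of the derivative over errors with loss at most $\varepsilon^2$ is

$$\frac\varepsilon2\Big(\int\frac{\Psi^2}\omega\,d\log t\Big)^{1/2}.$$

As in Corollary 1, this is minimized by $\omega\propto\Psi$. ∎

## D Proof of Theorem 3

Let $\bar\varphi=\varphi-p$. Let $F_t(y)$ be the mean of $\bar\varphi(\hat Y_T)$ when the exact sampler with noise level $\beta$ starts from $y$ at time $t$. The noise is nondegenerate, and the drift has bounded spatial derivatives on $[t_b,T]$. So $F$ is a smooth solution of (8), with bounded spatial derivatives away from $T$.

Put $u(t)=\int F_t^2\rho_t\le1/4$. Itô's formula gives $u'=\beta\int|\nabla F_t|^2\rho_t$, and Cauchy-Schwarz gives

$$|\hat p-p|^2\le\chi^2(q\,\|\,\rho_{t_b})\,u(t_b).$$

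It remains to bound $u(t_b)$. If $u$ grows slowly, then $F_t(Y_t)$ is close to a function of $X$ alone. We show that such a function is nearly conserved by both this sampler and the diffusion.

Fix $t\in[t_b,t_c]$ and put

$$\eta=tu'(t)/\beta,\qquad \xi=\mathbb E[F_t(Y_t)\mid X],\qquad H_{t'}(y)=\mathbb E[\xi\mid Y_{t'}=y].$$

The Gaussian Poincaré inequality, applied given $X$, yields $\mathbb E(F_t(Y_t)-\xi)^2\le\eta$. As in (4),

$$\int_t^T\mathbb E|\nabla H_{t'}(Y_{t'})|^2dt'\le\mathbb E(\xi-H_t(Y_t))^2\le\eta,\qquad \int_t^T\mathbb E|\nabla F_{t'}(Y_{t'})|^2dt'\le\frac1{4\beta}.$$

We integrate Lemma 1 from $t$ to $T$. Along the exact sampler started from $\rho_t$, we have $\int F_{t'}H_{t'}\rho_{t'}=\mathbb E[\bar\varphi(\hat Y_T)H_{t'}(\hat Y_{t'})]$, so this quantity is continuous at $T$. Since $\beta\le1$, Cauchy-Schwarz gives

$$\big|\mathbb E[\bar\varphi(Y_T)\xi]-\mathbb E[F_t(Y_t)\xi]\big|\le\frac12\sqrt{\eta/\beta}.$$

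Replacing $\xi$ by $F_t(Y_t)$ changes each of these two expectations by at most $\sqrt\eta/2$. Also

$$\mathbb E[\bar\varphi(Y_T)F_t(Y_t)]=\mathrm{Cov}\big(h_t(Y_t),F_t(Y_t)\big)\le\sqrt{U(t)u(t)} .$$

Combining these bounds,

$$u(t)\le\sqrt{U(t)u(t)}+\frac32\sqrt{\eta/\beta}=\sqrt{U(t)u(t)}+\frac{3\sqrt{tu'(t)}}{2\beta}.$$

Suppose $u(t_b)>4U(t_c)$. Both $u$ and $U$ are nondecreasing, so $u>4U$ on $[t_b,t_c]$. The last display then gives $tu'/u^2\ge\beta^2/9$ on this interval. Integrating in $\log t$,

$$\frac1{u(t_b)}\ge\frac{\beta^2}9\log\frac{t_c}{t_b}.$$

In either case, $u(t_b)\le\max\{4U(t_c),\,9/(\beta^2\log(t_c/t_b))\}$, which proves the theorem. ∎
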